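# The Critical Delay of Deterministic Team Problems with Delayed Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time, infinite-horizon $H_\infty$ control by a team whose members receive each other's measurements with delays. When the plant couples the members without delay, the problem is neither partially nested nor quadratically invariant. For every plant in a standard normalized output feedback form, and every level $\gamma$ above the centralized optimum, we find a critical delay $\bar\tau(\gamma)>0$ as the first zero of an explicit determinant. If no delay exceeds it, linear time-invariant (LTI) decisions achieve a cost below $\gamma$ whenever nonlinear time-varying ones do, and synthesis reduces to a linear operator inequality on one finite window. The critical delay is exact if we may adjoin further subsystems that leave it unchanged. For every longer delay, one such enlargement has a noncontractible set of LTI solutions, and in another a periodic decision beats every LTI decision. For locally coupled networks, we also bound the delay per link that guarantees LTI optimality, with no explicit dependence on the number of players.

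## Notation

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert_T$, $\Vert\cdot\Vert$ | The $L^2$ norm on $[0,T]$ and on $[0,\infty)$, and the induced operator norms. |
| $\mathcal T$ | The LTI maps: linear, causal, bounded on every $[0,T]$, and commuting with right shifts. |
| $\mathcal V$ | The maps in $\mathcal T$ given by convolution with a locally integrable kernel. |
| $\mathbb K$ | The convolutions on $[0,\tau]$ with an $L^1$ kernel whose block $(i,j)$ vanishes on $[0,\tau_{ij})$. |
| $\Phi\prec0$ | $\Phi\preceq-\epsilon I$ for some $\epsilon>0$. |
| $P\oplus P'$ | Two uncoupled plants, with their costs added. |

## I. Introduction

The members of a team share one cost but act on different information. If no member's action affects what another observes, linear decisions are optimal for convex quadratic costs. This was shown by Radner [1] for Gaussian uncertainty, and by Gattami, Bernhardsson and Rantzer [2] for worst-case uncertainty. When actions do affect observations, they can serve as signals, and Witsenhausen [3] showed that linearity may then be lost.

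A basic model in which signaling arises is the delayed sharing pattern [4], where every measurement reaches every member, but only after some time. In discrete time with a delay of one step, the pattern is partially nested [5], and Didinsky and Başar [6] solved a two-player minimax problem of this kind. For longer delays in the stochastic setting there are structural and person-by-person results [7]–[9], which do not yield linear solutions.

Convex synthesis is available under quadratic invariance [10]. For delays, this means that messages travel at least as fast as actions propagate through the plant [11], [12]. Under that condition, Lamperski and Doyle [13] solved the $H_2$ problem, and Matni [14] solved the $H_\infty$ problem for stable plants, both in discrete time and over LTI controllers. A finite-dimensional continuous-time plant, however, has no propagation delay. If players see their own measurements at once, any positive delay between two coupled players violates the condition.

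For the worst-case criterion, Rotkowitz [15] proved that linear decisions are optimal in Witsenhausen's example. Gattami [16] proved the same for general finite-dimensional teams, provided that control is expensive compared with its effect on the measurements. His idea, on which we build, is to let nature choose the measurement rather than the measurement noise. In a dynamic problem, his condition must hold over the whole horizon, and for long horizons it fails even for the coupled integrators of Example 1.

We show that under delayed sharing only one window of time matters, and we determine how long that window may be.

## II. Main Results

The plant may be unstable, and control need not be expensive. Theorem 1 shows that, up to the critical delay $\bar\tau(\gamma)$, the level $\gamma$ can be achieved by nonlinear time-varying decisions exactly when it can be achieved by LTI ones, and that this is a convex question. Consequently, for every plant satisfying Assumption 1 below, LTI decisions are optimal for all sufficiently small delays. Throughout, optimality means equality of infima.

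Theorem 2 is the converse. For every such plant and every delay beyond $\bar\tau(\gamma)$, both convexity and LTI optimality fail on suitable enlargements with the same critical delay. Theorem 3 treats networks in which distant players have long delays.

## III. Deterministic Team Problems with Delayed Sharing

Consider the plant
$$
\dot x=Ax+Bu+Ew,\quad x(0)=0,\qquad y=Cx+v,\qquad z=(Q^{1/2}x,\,u),
\tag{1}
$$
where $Q\succeq0$, $u=(u_1,\dots,u_N)$ and $y=(y_1,\dots,y_N)$. Player $i$ receives $y_j$ with delay $\tau_{ij}\in[0,\infty]$.

A map $u=\mu(y)$ *obeys the delays* if, for all $i$ and $t$, the restriction of $u_i$ to $[0,t]$ is determined by the restrictions of the $y_j$ to $[0,t-\tau_{ij}]$. A *decision* is a Borel map on $L^2_{\rm loc}$ that obeys the delays and makes the loop well posed. That is, each $(w,v)\in L^2_{\rm loc}$ gives a unique closed-loop solution, which depends causally on $(w,v)$.

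The cost $\gamma(\mu)$ is the least $\gamma\in[0,\infty]$ such that
$$
\|z\|^2\le\gamma\,(\|w\|^2+\|v\|^2)\qquad\text{for all }w,v\in L^2 .
$$
By causality, the same inequality holds on every $[0,T]$. Let $\gamma^\star$ be the infimum of the cost over all decisions, and $\gamma_{\rm LTI}$ the infimum over decisions in $\mathcal T$.

**Assumption 1.** $(A,E)$ is controllable, $(A,B)$ is stabilizable, and $(Q,A)$ and $(C,A)$ are detectable.

We recall the centralized solution [17]. Let $\gamma_c$ be the optimal cost without delays. Nonlinear time-varying controllers do not improve it [18], [19], so $\gamma^\star\ge\gamma_c$. We have $\gamma>\gamma_c$ if and only if
$$
\begin{aligned}
A^\top X+XA+Q+X(\gamma^{-1}EE^\top-BB^\top)X&=0,\\
AY+YA^\top+EE^\top+Y(\gamma^{-1}Q-C^\top C)Y&=0
\end{aligned}
$$
have stabilizing solutions $X\succeq0$, $Y\succ0$ and the spectral radius of $XY$ is below $\gamma$. Both solutions are nonincreasing in $\gamma$. Put
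$$
F=-B^\top X,\quad A_w=A+\gamma^{-1}EE^\top X,\quad A_X=A_w+BF,\quad S=(Y^{-1}-\gamma^{-1}X)^{-1}.
$$
Then $S\succ0$ satisfies
$$
A_wS+SA_w^\top+EE^\top+S(\gamma^{-1}F^\top F-C^\top C)S=0,
\tag{2}
$$
and both $A_X$ and $A_S=A_w+S(\gamma^{-1}F^\top F-C^\top C)$ are Hurwitz.

**Definition.** For $\gamma>\gamma_c$, the *critical delay* $\bar\tau(\gamma)\in(0,\infty]$ is the first positive zero of
$$
t\mapsto\det\left(\begin{bmatrix}-X&I\end{bmatrix}\exp(t\Lambda)\begin{bmatrix}Y\\ \gamma I\end{bmatrix}\right),
\qquad
\Lambda=\begin{bmatrix}A&\gamma^{-1}EE^\top-BB^\top\\ \gamma C^\top C-Q&-A^\top\end{bmatrix}.
\tag{3}
$$
It is infinite if there is no zero. It is positive because (3) equals $\det(\gamma I-XY)\ne0$ at $t=0$.

With $\hat B=B-\gamma^{-1}SF^\top$, introduce the filter of [17],
$$
\dot{\hat x}=A_X\hat x+\hat B\rho+SC^\top e,\quad\hat x(0)=0,\qquad
\rho=u-F\hat x,\quad e=y-C\hat x,
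\tag{4}
$$
and the quadratic forms
$$
J_T^\beta(y,u)=\|\rho\|_T^2-\beta\|e\|_T^2,\qquad J_T=J_T^\gamma .
$$
Let $\Phi_{yy},\Phi_{yu},\Phi_{uy},\Phi_{uu}$ be the blocks of the self-adjoint operator on $L^2[0,\tau]$ that represents $J_\tau$.

**Theorem 1.** *Let Assumption 1 hold and let $\gamma>\gamma_c$. Suppose that $\tau_{ij}\le\tau$ for all $i,j$, where $0<\tau<\infty$ and $\tau\le\bar\tau(\gamma)$. Then $\Phi_{uu}\succeq0$, and the following are equivalent.*

*(i) Some decision, possibly nonlinear and time-varying, has cost below $\gamma$.*

*(ii) Some $K\in\mathbb K$ satisfies the linear operator inequality*
$$
\begin{bmatrix}\Phi_{yy}+\Phi_{yu}K+K^*\Phi_{uy}&K^*\Phi_{uu}^{1/2}\\ \Phi_{uu}^{1/2}K&-I\end{bmatrix}\prec0 .
\tag{5}
$$

*(iii) Some LTI decision with transfer functions $\exp(-s\tau_{ij})\hat K_{ij}(s)$, where each $\hat K_{ij}$ is rational and strictly proper, has cost below $\gamma$.*

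**Corollary 1.** *Let Assumption 1 hold and let all delays be finite. If $\max\tau_{ij}\le\bar\tau(\gamma)$ for some $\gamma>\gamma^\star$, then $\gamma^\star=\gamma_{\rm LTI}$. For each plant there is $\tau_0>0$ such that this is the case whenever $\max\tau_{ij}\le\tau_0$.*

The rest of this section proves these statements. We fix $\gamma>\gamma_c$.

### A. Preliminaries

We use three standard facts.

**(F1)** Let $V\in\mathcal T$ satisfy $\|V\|_h\to0$ as $h\to0$, which holds if $V\in\mathcal V$ or if $V$ has a positive delay. Let $K$ be linear, causal and bounded on finite intervals. Then $I+VK$ has an inverse with these three properties. Indeed, on a fine partition of $[0,T]$ it is block triangular with invertible diagonal blocks. In particular, every such $K$ gives a well-posed loop. The class $I+\mathcal V$ is closed under inversion.

**(F2)** A bounded operator between vector-valued $L^2[0,\tau]$ spaces that commutes with the truncated right shifts is the restriction of an LTI map with the same norm on $[0,\infty)$. This is the commutant lifting theorem [20], [21].

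**(F3)** If the kernels of $V_1,V_2\in\mathcal V$ are integrable against $\exp(at)$ for some $a>0$, then the kernel of $V_2(I+V_1)^{-1}$ is an exponential polynomial plus an $L^1$ function [22].

The map $(y,u)\mapsto(e,\rho)$ and its inverse belong to $I+\mathcal V$, with state matrices $A_S$ and $A_X$. Both are therefore bounded uniformly in $T$. Moreover,
$$
J_T(y,u)=\|u\|_T^2-\gamma\|y\|_T^2+\text{a compact quadratic form in }(y,u).
\tag{6}
$$

For a trajectory of (1), put
$$
\tilde x=x-\hat x,\qquad r=w-E^\top(\gamma^{-1}Xx+S^{-1}\tilde x),\qquad
\mathcal E=x^\top Xx+\gamma\tilde x^\top S^{-1}\tilde x .
$$
Then
$$
\dot{\tilde x}=A_+\tilde x+Er-SC^\top e+\gamma^{-1}SF^\top\rho,
\tag{7}
$$
where $A_+=A_w+EE^\top S^{-1}=-SA_S^\top S^{-1}$ by (2). Thus $-A_+$ is Hurwitz. Writing $\bar w=w-\gamma^{-1}E^\top Xx$ and completing squares gives
$$
\begin{aligned}
\tfrac d{dt}\,x^\top Xx&=-|z|^2+\gamma|w|^2+|u-Fx|^2-\gamma|\bar w|^2,\\
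\tfrac d{dt}\,\gamma\tilde x^\top S^{-1}\tilde x&=\gamma|\bar w|^2-\gamma|r|^2+\gamma|v|^2-\gamma|e|^2+|\rho|^2-|u-Fx|^2 .
\end{aligned}
$$
Hence, for any initial state $x(0)$,
$$
\|z\|_T^2-\gamma\|w\|_T^2-\gamma\|v\|_T^2+\mathcal E(T)-\mathcal E(0)=J_T(y,u)-\gamma\|r\|_T^2 .
\tag{8}
$$
Given $(y,u)$, we can choose $x(0)$ and $w$ so that $r=0$ and $\tilde x(T)=0$. Therefore
$$
J_T(y,u)=\max_{x(0),\,w}\Big\{\|z\|_T^2-\gamma\|w\|_T^2-\gamma\|y-Cx\|_T^2+x(T)^\top Xx(T)-\gamma x(0)^\top Y^{-1}x(0)\Big\}.
\tag{9}
$$

Finally, let $\hat A=A_X-SC^\top C$, and let $H$ be convolution with $C\exp(\hat At)\hat B$. Taking $(y,\rho)$ as the inputs of (4) gives
$$
e=My-H\rho,\qquad u=M_1\rho+M_2y,
\tag{10}
$$
with $M,M_1\in I+\mathcal V$ and $M_2\in\mathcal V$.

**Lemma 1.** *For $0<\tau<\infty$,*
$$
\tau\le\bar\tau(\gamma)\iff\gamma\|H\|_\tau^2\le1\iff J_\tau(0,u)\ge0\ \text{ for all }u .
$$
*The function $\bar\tau$ is nonincreasing.*

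*Proof.* By (10), $J_\tau(0,u)=\|\rho\|_\tau^2-\gamma\|H\rho\|_\tau^2$ with $\rho=M_1^{-1}u$. This gives the second equivalence.

The equation $\rho=\gamma H^*H\rho$ on $[0,t]$ says that $\rho=-\hat B^\top\lambda$, where
$$
\dot\xi=\hat A\xi-\hat B\hat B^\top\lambda,\qquad
\dot\lambda=\gamma C^\top C\xi-\hat A^\top\lambda,\qquad \xi(0)=0,\quad\lambda(t)=0 .
$$
Here $\rho=0$ only if $(\xi,\lambda)=0$. Substitute $\chi=\xi+\gamma^{-1}S\lambda$ and $\pi=X\chi+\lambda$. By (2) and the equation for $X$, the pair $(\chi,\pi)$ has system matrix $\Lambda$. The boundary conditions become $\pi(0)=\gamma Y^{-1}\chi(0)$ and $\pi(t)=X\chi(t)$. So (3) vanishes at $t$ exactly when $1$ is an eigenvalue of $\gamma H^*H$ on $[0,t]$.

The operator $H$ is compact on finite intervals, and $\|H\|_t$ is continuous and nondecreasing from $0$. Thus $\bar\tau$ is the first $t$ with $\gamma\|H\|_t^2=1$. Suppose that equality also held at some $t>\bar\tau$. A maximizing input for $\bar\tau$, delayed by $t-\bar\tau$, would then be maximizing for $t$. It would solve the boundary value problem and hence be analytic, while vanishing on an interval. This is impossible, and the first equivalence follows.

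The right side of (9) is nonincreasing in $\gamma$, so $\bar\tau$ is too. ∎

### B. The cost in terms of the filter

**Lemma 2.**

*(a) If $\gamma(\mu)<\gamma$, there is $\beta\in(0,\gamma)$ with the following property. For every $T$, some Borel map $\mu_T$ on $L^2[0,T]$ obeys the delays and satisfies $J_T^\beta(y,\mu_T(y))\le0$ for all $y$. If $\mu$ is LTI, one can take $\mu_T=\mu$.*

*(b) Let $K\in\mathcal T$ and $0<\beta<\gamma$ satisfy $J_T^\beta(y,Ky)\le0$ for all $T$ and $y$. Then $\gamma(K)<\gamma$. The same holds for $K+K'$ whenever $K'\in\mathcal T$ and $\|K'\|$ is small enough.*

*Proof.* (a) Detectability of $(Q,A)$ bounds $\|x\|$ by a multiple of $\|z\|+\|w\|$. So there is $\delta>0$ such that, in closed loop with $w,v\in L^2$,
$$
\|z\|^2-\gamma\|w\|^2-\gamma\|v\|^2\le-2\delta(\|y\|^2+\|u\|^2).
\tag{11}
$$
Taking $w=v=0$ shows that $\mu(0)=0$.

Fix $t_0>1$ and put $t_1=t_0+T$. Let $y$ be any signal supported on $[t_0,t_1]$, and let $u=\mu(y)$. Translating this interval to $[0,T]$ defines $\mu_T$. The filter is at rest until $t_0$. We now construct disturbances that produce $y$ up to time $t_1$.

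On $[1,t_1]$, solve (7) backwards from $\tilde x(t_1)=0$ with $r=0$. On $[0,1]$, use controllability to choose the least-norm $r$ that steers $\tilde x$ from $0$ to $\tilde x(1)$. Since $-A_+$ is Hurwitz, we can take $t_0$ so large, independently of $y$, that
$$
\gamma\|r\|_{t_1}^2\le\delta(\|y\|_{t_1}^2+\|u\|_{t_1}^2).
$$
Set $x=\hat x+\tilde x$ and $v=y-Cx$, and recover $w$ from $r$. This is a closed-loop trajectory on $[0,t_1]$ with $x(0)=0$.

After $t_1$, apply the open-loop disturbances $v=0$ and $w=\gamma^{-1}E^\top Xx^\circ$, where $x^\circ(t)=\exp(A_X(t-t_1))x(t_1)$. The input $Fx^\circ$ would give the state $x^\circ$ and an output $z^\circ$ with
$$
\int_{t_1}^\infty\big(|z^\circ|^2-\gamma|w|^2\big)\,dt=x(t_1)^\top Xx(t_1)=\mathcal E(t_1).
$$
For the actual response, the equation for $X$ gives
$$
z^{\circ\top}(z-z^\circ)=-\tfrac d{dt}\big[x^{\circ\top}X(x-x^\circ)\big].
$$
This integrates to zero over $[t_1,\infty)$, because $x\in L^2$. So $z$ has at least the energy of $z^\circ$ on that interval.

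By (8), the left side of (11) is therefore at least $J_{t_1}(y,u)-\gamma\|r\|_{t_1}^2$. Hence
$$
J_{t_1}(y,u)\le-\delta(\|y\|_{t_1}^2+\|u\|_{t_1}^2).
$$
The map $(y,u)\mapsto e$ is bounded uniformly in the horizon, so this gives a $\beta<\gamma$ independent of $T$.

(b) By (8),
$$
\|z\|_T^2-\gamma\|w\|_T^2-\gamma\|v\|_T^2\le-\big[\mathcal E(T)+(\gamma-\beta)\|e\|_T^2+\gamma\|r\|_T^2\big].
$$
Up to constants independent of $T$, the bracket bounds $\|\rho\|_T^2$. It then bounds $\|\hat x\|_T^2$ by (4), and $\|\tilde x\|_T^2$ by (7) solved backwards from $T$. So it bounds the energies of $w$ and of $v=e-C\tilde x$, and $\gamma(K)<\gamma$.

Adding $K'$ changes $(e,\rho)$ by at most a constant times $\|K'\|\,\|e\|_T$. For small $\|K'\|$, the hypothesis persists with a slightly larger $\beta$. ∎

### C. From nonlinear to LTI decisions

The next lemma is a Hilbert space form of the static theorem of [2]. Its proof rests on Radner's Gaussian argument [1].

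**Lemma 3.** *Let $q$ be a bounded quadratic form on a product $\mathcal Y\times\mathcal U$ of separable real Hilbert spaces, with $q(0,u)\ge c\|u\|^2$ for some $c>0$. Let $\nu:\mathcal Y\to\mathcal U$ be Borel, with $q(\eta,\nu(\eta))\le0$ for all $\eta$. Then there is a bounded linear $R$ with $q(\eta,R\eta)\le0$ for all $\eta$, such that*
$$
\langle\ell,Rh\rangle=0\quad\text{whenever }\langle\ell,\nu(\cdot)\rangle\text{ is constant on every line parallel to }h.
\tag{12}
$$

*Proof.* For some $c'$,
$$
q(\eta,u)\ge\tfrac c2\|u\|^2-c'\|\eta\|^2,
\tag{13}
$$
so $\nu$ grows at most linearly.

Fix a finite-dimensional subspace $\mathcal Z\subset\mathcal Y$. Let $\mathcal R$ be the vector space of linear maps $\mathcal Z\to\mathcal U$ that satisfy (12) for $h\in\mathcal Z$. For $R\in\mathcal R$, let $\Psi(R)$ be the matrix of the form $q(\eta,R\eta)$ on $\mathcal Z$. The map $\Psi$ is convex in the semidefinite order, and $\Psi(R)\succeq-c'I$.

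Let $\eta$ be a centered Gaussian vector in $\mathcal Z$ with covariance $\Sigma\succ0$, and define
$$
R_\Sigma h=\mathbf E\big[\nu(\eta)\langle\Sigma^{-1}h,\eta\rangle\big]=\tfrac d{da}\mathbf E\,\nu(\eta+ah)\big|_{a=0}.
$$
The second expression, obtained by differentiating the density, shows that $R_\Sigma\in\mathcal R$. The first shows that $\nu(\eta)-R_\Sigma\eta$ is uncorrelated with $\eta$. Therefore
$$
\mathbf{Tr}[\Sigma\Psi(R_\Sigma)]=\mathbf E\,q(\eta,\nu(\eta))-\mathbf E\,q(0,\nu(\eta)-R_\Sigma\eta)\le0 .
\tag{14}
$$

For each $\epsilon\in(0,1)$, some $R\in\mathcal R$ satisfies $\Psi(R)\preceq\epsilon I$. Otherwise we could separate $\epsilon I$ from the convex set $\{\Psi(R)+\Pi:R\in\mathcal R,\ \Pi\succeq0\}$. This would give $0\ne\Sigma\succeq0$ with $\mathbf{Tr}[\Sigma\Psi(R)]\ge\epsilon\,\mathbf{Tr}\,\Sigma$ for all $R$. Since $\Psi\succeq-c'I$, adding a small multiple of $I$ to $\Sigma$ would contradict (14).

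Extend these maps by zero on $\mathcal Z^\perp$. By (13) they are uniformly bounded. Take a weak operator cluster point along the net in which $\mathcal Z$ increases through all finite-dimensional subspaces and $\epsilon\to0$. It satisfies (12). It also satisfies $q(\eta,R\eta)\le0$, because $q(\eta,\cdot)$ is convex and continuous, hence weakly lower semicontinuous. ∎

Call a map $G_0\in\mathcal T$ from $u$ to $y$ *nested* if its block $(j,k)$ has delay at least $h_{jk}>0$, where
$$
\tau_{ij}+h_{jk}+\tau_{kl}\ge\tau_{il}\qquad\text{for all }i,j,k,l .
\tag{15}
$$
This is the condition of [12]. We impose it on an auxiliary map rather than on the plant.

If $\mu$ obeys the delays and $G_0$ is nested, then $u=\mu(\eta\pm G_0u)$ has a unique solution, and the map $\eta\mapsto u$ obeys the delays. To see this, iterate $u^{n+1}=\mu(\eta\pm G_0u^n)$ from $u^0=0$. Each iterate obeys the delays by (15). On any finite interval, the iteration becomes stationary after a number of steps that does not depend on $\eta$.

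**Proposition 1.** *Suppose that some nested $G_0$ satisfies*
$$
J_T(G_0u,u)\ge0\qquad\text{for all }T\text{ and }u .
\tag{16}
$$
*If $\gamma^\star<\gamma$, then $\gamma_{\rm LTI}<\gamma$.*

*Proof.* Take $\beta$ and $\mu_T$ from Lemma 2(a). We let nature choose $\eta=y-G_0u$, and put
$$
q_T(\eta,u)=J_T^\beta(\eta+G_0u,u).
$$
When $\eta=0$, condition (16) gives $\gamma\|e\|_T^2\le\|\rho\|_T^2$. Hence
$$
q_T(0,u)\ge(1-\beta/\gamma)\|\rho\|_T^2\ge c\|u\|_T^2
$$
for some $c>0$. The solution $\nu(\eta)$ of $u=\mu_T(\eta+G_0u)$ is Borel, obeys the delays, and satisfies $q_T(\eta,\nu(\eta))\le0$. By Lemma 3, some bounded linear $R_T$ obeys the delays and satisfies $q_T(\eta,R_T\eta)\le0$.

With $u=R_T\eta$, the map $\eta\mapsto e$ is causally invertible by (F1). So $e\mapsto\rho$ is a causal linear map of norm at most $\sqrt\beta$ on $[0,T]$. The same bound then holds on every $[0,t]$ with $t\le T$, which gives $q_t(\eta,R_T\eta)\le0$.

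We now average over shifts, as is done in the centralized setting of [23]. Let $\sigma_a$ be the right shift by $a$, and let $R_T^a=\sigma_a^*R_T\sigma_a$. This map obeys the delays and satisfies $q_t(\eta,R_T^a\eta)\le0$ for $t\le T-a$. By (13), $\|R_T^a\|_t\le c_t$, where $c_t$ is independent of $T$ and $a$. By convexity,
$$
\bar R_T=\frac2T\int_0^{T/2}R_T^a\,da
$$
has the same properties for $t\le T/2$. For fixed $a,t$ and large $T$,
$$
\|\sigma_a^*\bar R_T\sigma_a-\bar R_T\|_t\le4ac_t/T .
$$
Along some sequence $T\to\infty$, the maps $\bar R_T$ converge weakly on every finite interval. The limit $R$ is LTI, obeys the delays, and satisfies $q_t(\eta,R\eta)\le0$ for all $t$.

Define $u=Ky$ by $u=R(y-G_0u)$. Then $K$ is LTI and obeys the delays, and $J_t^\beta(y,Ky)\le0$ for all $t$. Lemma 2(b) gives $\gamma(K)<\gamma$. ∎

### D. Reduction to one window

Mirkin [24] treated a single loop delay as a constraint on the initial segment of the free parameter in the centralized solution. We use the same idea for a matrix of delays. The next result does not require $\tau\le\bar\tau(\gamma)$.

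**Proposition 2.** *Let $\tau_{ij}\le\tau$ for all $i,j$, with $0<\tau<\infty$. Then $\gamma_{\rm LTI}<\gamma$ if and only if some $K\in\mathbb K$ and $\epsilon>0$ satisfy*
$$
J_\tau(y,Ky)\le-\epsilon\|y\|_\tau^2\qquad\text{for all }y .
\tag{17}
$$
*In that case, statement (iii) of Theorem 1 holds.*

*Proof.* An LTI decision $K$ with cost below $\gamma$ satisfies (17) by Lemma 2(a). Let $L_a$ be convolution with $a^{-1}1_{[0,a]}$. Then $L_aK$ has an $L^2$ kernel on $[0,\tau]$, so $L_aK\in\mathbb K$. The maps $L_a$ are contractions, and both they and their adjoints tend strongly to $I$ as $a\to0$. By (6), $L_aK$ satisfies (17) for small $a$, with a smaller $\epsilon$.

Conversely, let $K\in\mathbb K$ satisfy (17). On $[0,\tau]$, the relation $u=Ky$ is equivalent to $\rho=\theta*e$ for some $\theta\in L^1[0,\tau]$. Condition (17) says that this convolution has norm below $\sqrt\gamma$. Extend it by (F2), and let $\Theta_0(s)$ be the transfer function of the extension.

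For $0<a<1$, the function $\Theta_0(s+a)/(1+as)$ has no larger norm. It belongs to $H^2$ of the half-plane $\operatorname{Re}s>-a$, so its kernel is integrable against $\exp(at/2)$. On $[0,\tau]$, this kernel tends to $\theta$ in $L^1$ as $a\to0$. Take $a$ small, and replace the kernel by $\theta$ on $[0,\tau]$. The resulting map $\Theta$ still satisfies $\|\Theta\|^2<\gamma$.

Put $\rho=\Theta e$ in (4). This gives $y=(I+V_1)e$ and $u=V_2e$, with $V_1,V_2$ as in (F3). The map $\tilde K=V_2(I+V_1)^{-1}$ agrees with $K$ on $[0,\tau]$, so it obeys the delays. It satisfies the hypothesis of Lemma 2(b).

By (F3), each translated kernel $\tilde k_{ij}(\tau_{ij}+\cdot)$ is an exponential polynomial plus an $L^1$ function. Approximate the latter in $L^1$ by a decaying exponential polynomial. This gives a decision of the form in (iii), and Lemma 2(b) keeps its cost below $\gamma$. ∎

### E. Proof of Theorem 1 and Corollary 1

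By Lemma 1, $\Phi_{uu}\succeq0$, so (5) is equivalent to (17) by a Schur complement. In view of Proposition 2, it remains to show that (i) implies $\gamma_{\rm LTI}<\gamma$. We construct the map $G_0$ required by Proposition 1.

By Lemma 1 and (F2), there is $\tilde H\in\mathcal T$ that agrees with $H$ on $[0,\tau]$ and satisfies $\gamma\|\tilde H\|^2\le1$. Put
$$
D=M^{-1}(H-\tilde H),\qquad G_0=D\,(M_1+M_2D)^{-1}.
$$
The inverse exists by (F1). Both $D$ and $G_0$ have delay at least $\tau$, so $G_0$ is nested.

If $y=G_0u$, then (10) gives $\rho=(M_1+M_2D)^{-1}u$ and $y=D\rho$. Hence $e=-\tilde H\rho$, and
$$
J_T(G_0u,u)=\|\rho\|_T^2-\gamma\|\tilde H\rho\|_T^2\ge0
$$
for every $T$. This is (16), and Theorem 1 follows.

For the corollary, $\bar\tau$ is nonincreasing, so the theorem applies at every level in $(\gamma^\star,\gamma]$. Thus $\gamma_{\rm LTI}=\gamma^\star$. For the last claim, fix any $\gamma>\gamma_c$. As $\tau\to0$, we have $J_\tau(y,0)\le(-\gamma+o(1))\|y\|_\tau^2$. So $K=0$ satisfies (17) at some $\tau_0\le\bar\tau(\gamma)$. Proposition 2 then gives $\gamma^\star<\gamma$ for all delays up to $\tau_0$. ∎

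## IV. Team Problems beyond the Critical Delay

A particular team may have nothing worth signaling, however long its delays are. The next theorem shows that beyond the critical delay the plant is always able to carry a useful signal. We give $\mathcal T$ the topology of the seminorms $\|\cdot\|_T$.

**Theorem 2.** *Let $P$ satisfy Assumption 1, let $\gamma>\gamma_c$, and let $\bar\tau(\gamma)<\tau<\infty$. There are stable plants $P'$ of order one and $P''$ of order two such that $P\oplus P'$ and $P\oplus P\oplus P''$ satisfy Assumption 1, have centralized optimum below $\gamma$, and have the same critical delay at level $\gamma$ as $P$. Each carries a two-player team, with $\tau_{21}=\tau$ and all other delays zero, for which the following hold.*

*(i) For $P\oplus P'$, the set of LTI decisions with cost below $\gamma$ is nonempty and not contractible. In particular, it is not homeomorphic to a convex set.*

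*(ii) For $P\oplus P\oplus P''$, some linear periodic decision has cost below $\gamma$, while $\gamma_{\rm LTI}\ge\gamma$.*

Time variation is known to help in decentralized stabilization [25]. The point of (ii) is the exact delay at which it can start to improve performance.

*Proof.* For $0<\alpha<2$, let $P_\alpha$ be the scalar plant with
$$
A=-1,\quad B=1,\quad E=\sqrt\gamma,\quad Q=2\alpha,\quad C=\sqrt{2\alpha/\gamma}.
$$
We mark its signals and forms with primes. Its Riccati solutions are $X=\alpha$ and $Y=\gamma/2$, so $XY<\gamma$. Its determinant (3) is $\gamma\exp(t)-\frac12\alpha\gamma\exp(-t)$, which is positive for $t\ge0$. The determinant of a direct sum is the product of the determinants, so adjoining $P_\alpha$ or another copy of $P$ leaves $\bar\tau(\gamma)$ unchanged.

By (4), $u'=0$ is equivalent to $\rho'=\sqrt\gamma\,W_\alpha e'$, where $W_\alpha$ has kernel
$$
\frac{\alpha\sqrt{2\alpha}}{2-\alpha}\exp\Big(\frac{3\alpha-2}{2-\alpha}\,t\Big).
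$$
Thus $\|W_\alpha\|_\tau$ increases strictly and continuously from $0$ to $\infty$. Start with the value of $\alpha$ for which it equals $1$.

On $[0,\tau]$, the compact operator $W_\alpha^*W_\alpha$ has an almost everywhere positive kernel. By the Perron–Frobenius–Jentzsch theorem, its top eigenvalue $1$ is simple, with a positive unit eigenfunction $f$. Put $g=W_\alpha f$, so that $f=W_\alpha^*g$. Both functions are smooth, with $f(0)>0$ and $g(\tau)>0$.

In the team on $P\oplus P_\alpha$, player 1 applies $u$ and measures $y'$. Player 2 applies $u'$ and measures $y$. The only constraint beyond causality is that $y'$ reaches $u'$ with delay $\tau$.

*A decision that signals.* Put $\hat H=\sqrt\gamma H$, where $H$ belongs to $P$. By Lemma 1, some $\psi$ satisfies $\|\hat H\psi\|_\tau>\|\psi\|_\tau$.

The functions $k*f$ with continuous $k$ are dense in $L^2[0,\tau]$. Indeed, for $\phi\in C^1$ with $\phi(0)=0$, differentiating $k*f=\phi$ gives a Volterra equation of the second kind, since $f(0)\ne0$. The same argument applies to $g$ with time reversed. We can therefore choose $U_1,U_2\in\mathcal V$ with $U_1f$ so close to $\psi$, and $U_2^*g$ so close to $-\hat H\psi$, that
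$$
\kappa:=\|U_1f\|_\tau^2+\|U_2^*g\|_\tau^2+2\langle U_2^*g,\hat HU_1f\rangle<0 .
$$

On $[0,\tau]$, consider the controller defined through (4) by
$$
\begin{bmatrix}\rho\\ \rho'\end{bmatrix}=\sqrt\gamma\,\Theta_\epsilon\begin{bmatrix}e\\ e'\end{bmatrix},\qquad
\Theta_\epsilon=\begin{bmatrix}0&\epsilon U_1\\ \epsilon U_2&W_\alpha+\epsilon^2U_2\hat HU_1\end{bmatrix}.
$$
If $y=0$, then $e=-H\rho=-\epsilon\hat HU_1e'$. Hence $\rho'=\sqrt\gamma W_\alpha e'$, and $u'=0$. So the block from $y'$ to $u'$ vanishes on $[0,\tau]$, and the controller belongs to $\mathbb K$.

At $\epsilon=0$, the operator $\Theta_\epsilon^*\Theta_\epsilon$ has the simple isolated top eigenvalue $1$, with eigenvector $(0,f)$. Its first-order term maps this vector to $(U_2^*g,0)$, which lies in the kernel of the unperturbed operator. Second-order perturbation of the eigenvalue gives
$$
\|\Theta_\epsilon\|_\tau^2=1+\kappa\epsilon^2+O(\epsilon^3).
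$$
Fix $\epsilon$ so that this is below $1$. Then increase $\alpha$ slightly, so that
$$
\|\Theta_\epsilon\|_\tau<1<\|W_\alpha\|_\tau .
$$
Set $P'=P_\alpha$. By the first inequality and Proposition 2, some LTI decision has cost below $\gamma$. By the second, some signal $\zeta$ satisfies
$$
J'_\tau(\zeta,0)>0 .
\tag{18}
$$

(i) Let $K$ be any LTI decision with cost below $\gamma$, and feed it $y=0$ and $y'=\zeta$. On $[0,\tau]$ it produces $u'=0$ and some input $u=u_K$. By Lemma 2(a) and (18),
$$
J_\tau(0,u_K)\le-J_\tau'(\zeta,0)<0 .
$$
So $u_K$ has a nonzero projection on the negative spectral subspace of $\Phi_{uu}$. This subspace is finite-dimensional by (6). Normalizing the projection gives a continuous map from the set of such $K$ to a finite-dimensional sphere.

Changing the signs of all primed signals is an involution of this set, and it replaces $u_K$ by $-u_K$. If the set were contractible, extension over hemispheres would give equivariant maps into it from spheres of every dimension. Composing the two maps would contradict the Borsuk–Ulam theorem.

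(ii) Take two copies of the preceding team. In $P_\alpha\oplus P_\alpha$, replace the state matrix $-I$ by
$$
-I+\omega\Omega,\qquad\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
$$
and call the result $P''$. Its Riccati solutions and its determinant (3) do not depend on $\omega$.

Multiplication of all primed signals by $\exp(\omega\Omega t)$ carries plant and filter trajectories for $\omega=0$ to those for $\omega$. It preserves norms and delays. Hence, for every $\omega$, a linear periodic decision has cost below $\gamma$.

Suppose that LTI decisions with cost below $\gamma$ exist along a sequence $\omega\to\infty$. Let $L_\omega$ be their blocks from $y'$ to $u$ on $[0,\tau]$. We first show that these blocks are uniformly bounded. With $y=0$, we have $u'=0$ on $[0,\tau]$. The measurement $(0,y')$ is therefore produced there by zero process disturbances, $v=-Cx$ and $v'=y'$. For $t\le\tau$,
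$$
\|u\|_t^2\le\gamma\|Cx\|_t^2+\gamma\|y'\|_t^2\le c\int_0^t\|u\|_a^2\,da+\gamma\|y'\|_\tau^2,
$$
with $c$ independent of $\omega$. Gronwall's inequality gives the uniform bound.

Now let $y'_\omega(t)=\exp(\omega\Omega t)(\zeta(t),0)^\top$ and $u_\omega=L_\omega y'_\omega$. By the Riemann–Lebesgue lemma, $y'_\omega\to0$ weakly. The integration operator $\mathcal I$ on $[0,\tau]$ is compact and commutes with LTI maps. Therefore
$$
\mathcal Iu_\omega=L_\omega\mathcal Iy'_\omega\to0 .
$$
Since $u_\omega$ is bounded and $\mathcal I$ is injective, $u_\omega\to0$ weakly. By (6), applied to $P\oplus P$, we get $\liminf J_\tau(0,u_\omega)\ge0$.

On the other hand, Lemma 2(a) gives $J_\tau(0,u_\omega)\le-J'_\tau(\zeta,0)$, which is a fixed negative number by (18). This contradiction proves (ii) for all large $\omega$. ∎

## V. Linear Quadratic Control over Networks

In a large network the longest delay grows with the diameter, but distant players affect each other only weakly at first. Proposition 1 covers this case too. Let $G$ be convolution with $C\exp(At)B$. Let $\Delta$ be obtained from $G$ by keeping block $(j,k)$ of its kernel only on $[0,\tau_{jk})$. Thus $\Delta$ is the part of the plant's response that arrives ahead of the messages.

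**Theorem 3.** *Let Assumption 1 hold, and let the delays $\tau_{ij}\in[0,\infty]$ satisfy the triangle inequality. If $\gamma^\star$ and $\|\Delta\|$ are finite and $\gamma^\star\|\Delta\|^2<1$, then $\gamma^\star=\gamma_{\rm LTI}$.*

*Proof.* Take any $\gamma>\gamma^\star$ with $\gamma\|\Delta\|^2<1$. Define $\Delta_h$ like $\Delta$, with $h_{jk}=\max(\tau_{jk},h)$ in place of $\tau_{jk}$. For small $h>0$, we still have $\gamma\|\Delta_h\|^2<1$.

The map $G_0=G-\Delta_h$ is nested by the triangle inequality. Choosing $x(0)=0$ and $w=0$ in (9) gives
$$
J_T(G_0u,u)\ge\|u\|_T^2-\gamma\|\Delta_hu\|_T^2\ge0 .
$$
Proposition 1 yields $\gamma_{\rm LTI}<\gamma$. ∎

**Example 1.** Consider $N$ coupled integrators, with $A=0$, $E=C=Q=I$ and $B$ orthogonal. Here $X=Y=\sqrt{\gamma/(\gamma-1)}\,I$ and $\gamma_c=2$. The threshold of [16] is the infimum of $\|z\|_T^2/\|Gu\|_T^2$ at $w=0$. It tends to $1$ as $T\to\infty$, and so falls below $\gamma_c$. Quadratic invariance fails as soon as $\tau_{ii}=\tau_{jj}=0$, $\tau_{ij}>0$ and $B_{ij}\ne0$ for some $i,j$.

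Formula (3) gives
$$
\bar\tau(\gamma)=\frac{\sqrt\gamma}{\gamma-1}\Big(\pi-\arcsin\big(1-\tfrac2\gamma\big)\Big).
$$
For $u=0$, the map $e\mapsto\rho/\sqrt\gamma$ has transfer function $B^\top b_1/(s-b_2)$, where $b_1=\sqrt\gamma/(\gamma-2)$ and $b_2=(b_1^2-1/\gamma)^{1/2}$. Its norm on $[0,\tau]$ is below $1$ exactly when
$$
\tau<\sqrt\gamma\,\arcsin\big(1-\tfrac2\gamma\big),
$$
and then $K=0$ satisfies (17). At $\gamma=5$, the two bounds are $1.396\ldots$ and $1.438\ldots$. By Corollary 1, LTI decisions are optimal for every $N$, every orthogonal $B$, and every matrix of delays with entries at most $1.39$.

**Example 2.** Place the players and their states on a connected graph with distance $d$, and let $\tau_{ij}=\tau_1d(i,j)$. Suppose that $A_{ij}=0$ for $d(i,j)>1$, and that $B$ and $C$ are block diagonal. Let $a$ be the spectral norm of the matrix $[\,\|A_{ij}\|\,]$.

Block $(j,k)$ of $A^n$ vanishes for $n<d(j,k)$. Expanding the exponential, as in the Lieb–Robinson bound [26], gives
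$$
\|\Delta\|\le\|B\|\|C\|\sum_{n\ge1}\frac{a^n(n\tau_1)^{n+1}}{(n+1)!}\le5a\|B\|\|C\|\,\tau_1^2
\qquad\text{if }6a\tau_1\le1 .
$$
Here we used $n^{n+1}/(n+1)!\le\exp(n)$. Under Assumption 1, LTI decisions are therefore optimal whenever
$$
6a\tau_1\le1\qquad\text{and}\qquad5\sqrt{\gamma^\star}\,a\|B\|\|C\|\,\tau_1^2<1 .
$$
For a family of networks with uniformly bounded degrees, blocks and optimal costs, one positive delay per link works for all sizes.

## VI. Conclusions

For plants satisfying Assumption 1, a worst-case team does not need messages that outrun the plant. It is enough that they arrive within the critical delay (3). Up to that delay, LTI decisions lose nothing at the given level, and they can be found from a convex problem on one window. Beyond it, both properties fail on enlargements with the same critical delay.

Theorem 2 separates LTI decisions from linear periodic ones. We have not determined the delay at which nonlinear decisions first improve on all linear time-varying ones, nor have we treated singular measurement noise.

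## References

[1] R. Radner, "Team decision problems," *Ann. Math. Statist.*, 1962.

[2] A. Gattami, B. Bernhardsson, and A. Rantzer, "Robust team decision theory," *IEEE Trans. Automat. Control*, 2012.

[3] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[4] H. S. Witsenhausen, "Separation of estimation and control for discrete time systems," *Proc. IEEE*, 1971.

[5] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Automat. Control*, 1972.

[6] G. Didinsky and T. Başar, "Minimax decentralized controllers for discrete-time linear systems," *Proc. IEEE CDC*, 1992.

[7] P. Varaiya and J. Walrand, "On delayed sharing patterns," *IEEE Trans. Automat. Control*, 1978.

[8] A. Nayyar, A. Mahajan, and D. Teneketzis, "Optimal control strategies in delayed sharing information structures," *IEEE Trans. Automat. Control*, 2011.

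[9] C. D. Charalambous, U. Guvercin, and S. Djouadi, "Private and common information states in decentralized parallel dynamic programming for delayed sharing patterns," arXiv:2604.23439, 2026.

[10] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Automat. Control*, 2006.

[11] B. Bamieh and P. G. Voulgaris, "A convex characterization of distributed control problems in spatially invariant systems with communication constraints," *Systems Control Lett.*, 2005.

[12] M. Rotkowitz, R. Cogill, and S. Lall, "Convexity of optimal control over networks with delays and arbitrary topology," *Int. J. Systems, Control and Communications*, 2010.

[13] A. Lamperski and J. C. Doyle, "The $H_2$ control problem for quadratically invariant systems with delays," arXiv:1312.7724, 2013.

[14] N. Matni, "Distributed control subject to delays satisfying an $H_\infty$ norm bound," *Proc. IEEE CDC*, 2014.

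[15] M. Rotkowitz, "Linear controllers are uniformly optimal for the Witsenhausen counterexample," *Proc. IEEE CDC*, 2006.

[16] A. Gattami, "Deterministic team problems with signaling incentive," arXiv:1209.3135, 2012.

[17] J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis, "State-space solutions to standard $H_2$ and $H_\infty$ control problems," *IEEE Trans. Automat. Control*, 1989.

[18] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers," *Systems Control Lett.*, 1986.

[19] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed., Birkhäuser, 1995.

[20] D. Sarason, "Generalized interpolation in $H^\infty$," *Trans. Amer. Math. Soc.*, 1967.

[21] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, 1970.

[22] F. M. Callier and C. A. Desoer, "An algebra of transfer functions for distributed linear time-invariant systems," *IEEE Trans. Circuits Syst.*, 1978.

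[23] J. S. Shamma and M. A. Dahleh, "Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization," *IEEE Trans. Automat. Control*, 1991.

[24] L. Mirkin, "On the extraction of dead-time controllers and estimators from delay-free parametrizations," *IEEE Trans. Automat. Control*, 2003.

[25] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Automat. Control*, 1981.

[26] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Comm. Math. Phys.*, 1972.
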